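# How Much Copyright Protection Can Be Computed in Softmax Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chu, Song and Yang call a model τ-Copyright-Protected if its average loss on copyrighted data exceeds its average loss on the other data by at least τ. They propose to create this gap in softmax regression by minimizing a convexified objective.

We determine how close an efficient method can come to the largest possible gap. For squared error, the normalized gap can be maximized to within ε in time $N^{O(1/\epsilon)}$ on inputs of length $N$. This exponent is optimal under Gap-ETH, even for data that the model fits exactly. Any fixed accuracy remains achievable in polynomial time under a Euclidean norm bound. Under linear constraints, the polynomial-time threshold is exactly $1/4$ unless P = NP. For absolute error, it is NP-hard to improve on the worst-case guarantee of the untrained model by any constant.

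## 1 Introduction

A generative model may reproduce copyrighted parts of its training set. Chu, Song and Yang [CSY23] study this risk in softmax regression, a simple model of attention. Let $\ell_1$ and $\ell_2$ be the squared losses on the $n_1$ copyrighted rows and the $n_2$ public rows. They require $\ell_1/n_1-\ell_2/n_2\ge\tau$, and they train with the objective

$$L(x)=0.5\,\ell_1(x)+\gamma_c\,\ell_1(x)^{-1}+0.5\,\ell_2(x)+0.5\|WAx\|_2^2 .$$

Their optimization theorem uses a large regularizer $W$ and a warm start. Their protection theorem gives the level $\tau_c=\sqrt{2\gamma_c}/n_1-\epsilon_2/n_2$. Its proof rests on the inequalities

$$\ell_1(x^*)\ge\sqrt{2\gamma_c},\qquad \ell_2(x^*)\le\epsilon_2, \tag{P}$$

which are drawn from conditions placed in the definition of $x^*$. This leaves open whether a well-protected model can be found when one exists. We answer that question for arbitrary algorithms.

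We make four contributions.

1. **A tight time bound.** Under the promise (P), reaching level $\tau_c/2$ takes time $N^{\Theta(1/\sqrt{\gamma_c})}$, assuming Gap-ETH. Deciding whether any $\tau>0$ is attainable is NP-hard.
2. **An approximation scheme.** The matching algorithm needs no promise, regularizer or warm start. A slower version respects a norm bound $R$, in time polynomial in $\log R$.
3. **Two exact thresholds.** The unavoidable loss in the normalized gap is $1/4$ under linear constraints. For absolute error, the second metric in the experiments of [CSY23], it is the trivial value $2$.
4. **An unconditional barrier.** Learners that are continuous in the targets have, asymptotically, no better worst-case guarantee than the untrained model.

## 2 Related Work

**Copyright Protection.** The closest work is [CSY23], which contains no lower bounds. Vyas, Kakade and Barak [VKB23] introduced near access-freeness, and Cohen [Coh25] showed that it can fail to prevent copying. Their definitions do not involve a loss gap. Wurm [Wur26] studies the complexity of watermark removal, which also asks to change some outputs while preserving others. We know of no earlier hardness result or approximation guarantee for the gap of [CSY23].

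**Softmax Optimization.** Deng, Li and Song [DLS23] introduced this regression model and proved local convergence under regularization. Rezazadeh and Gholami Davoodi [RG26] optimize a linear function of the softmax over a box of logits. Here the logits are coupled through a matrix, and the objective is an indefinite quadratic.

**Techniques.** We reduce from gap versions of Independent Set [CCK+17, Zuc07]. Gap-ETH was used for tight accuracy bounds in ReLU training in [GKMR21]. Our algorithm borrows three ideas:

- guessing the large coordinates of a solution [FC84];
- freezing constraints as they become tight [BF81];
- Maurey's sampling argument [Pis81], followed by enumeration as in [Bar15].

## 3 Preliminary

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $A_j$ for row $j$ of $A$, and $u_S$ for the restriction of $u$ to $S$. The independence number of a graph $G$ is $\alpha(G)$.

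### 3.2 Problem Definition

An instance consists of $A\in\mathbb Q^{n\times d}$, a probability vector $b\in\mathbb Q^n$, and a partition of $[n]$ into copyrighted rows $C$ and public rows $O$, of sizes $n_1,n_2\ge1$. Put

$$f(x)=\frac{\exp(Ax)}{\langle\exp(Ax),\mathbf 1_n\rangle},\qquad \ell_1(x)=\|(f(x)-b)_C\|^2,\qquad \ell_2(x)=\|(f(x)-b)_O\|^2 .$$

We thus read the function $f_1$ of [CSY23] as $f_C$, so that their $\ell_2=\ell-\ell_1$ is the public loss.

**Definition 1 (Gap and regret).** With $n_0=\min\{n_1,n_2\}$, let

$$\Gamma(x)=n_0\big(\ell_1(x)/n_1-\ell_2(x)/n_2\big).$$

The *regret* of $x$ on a domain $K$ is $\sup_K\Gamma-\Gamma(x)$. The default domain is $\mathbb R^d$.

A parameter $x$ is τ-Copyright-Protected exactly when $\Gamma(x)\ge n_0\tau$. An instance is *balanced* if $n_1=n_2$, in which case $\Gamma=\ell_1-\ell_2$. We let $N$ be the bit length of the input, including the description of $K$.

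## 4 Methodology: A Hard Instance and a Matching Algorithm

### 4.1 The Hard Instance

**Definition 2.** Let $G=(V,E)$ have $\nu$ vertices, with $\nu$ large. Let $Q=\nu^3$, and let $a\in[\nu]$. The parameter is $x=(t,w,(z_v)_{v\in V})$. The rows of $A(G,a)$ are given by their logits $\langle A_j,x\rangle$:

| Rows | Number | Logit | Status |
|---|---|---|---|
| vertex | one per $v\in V$ | $z_v$ | copyrighted |
| background | $Q^2$ | $-t$ | copyrighted |
| anchor | $a$ | $0$ | public |
| guard | one per $v\in V$ | $Q^2z_v$ | public |
| edge | one per $uv\in E$ | $z_u+z_v+t$ | public |
| padding | $Q^2-a-\lvert E\rvert$ | $w$ | public |

The instance is balanced. The guards stop a vertex row from noticeably outweighing an anchor. The edge rows force the vertex rows with noticeable mass to form an independent set.

### 4.2 The Algorithm

A probability vector has at most $1/\epsilon$ entries above ε. Guessing them imposes linear constraints on the logits. It remains to give the small entries the right total mass. Making that mass small is a convex problem, but making it large is a convex *maximization* problem.

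We show that one of two things happens. Either many constraints can be made tight at once, which supplies enough mass, or a suitable point has a short description.

## 5 Lower Bounds and Matching Guarantees

### 5.1 The Time Needed for Protection

**Theorem 3 (Lower bound).** Assume Gap-ETH. There is $c>0$ such that, for every sufficiently small $s>0$ and every $\eta>0$, neither of the following problems can be solved on balanced instances in time $O(N^{c/s})$.

- **Part 1.** Given that $b=f(x_0)$ for an explicit $x_0$, distinguish "some $x^*$ has $\ell_1(x^*)\ge s$ and $\ell_2(x^*)\le\eta$" from "$\Gamma\le0.4s$ on $\mathbb R^d$".
- **Part 2.** Distinguish "some $x^*$ has $\Gamma(x^*)\ge s$" from "$\Gamma<0$ on $\mathbb R^d$".

This holds even with $\|A\|,\|x^*\|\le n$. If $s$ is part of the input, Part 2 is NP-hard.

**Theorem 4 (Upper bound).** For every instance and every $\epsilon\in(0,1)$, a point of $K$ with regret at most ε can be computed deterministically

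- in time $(N/\epsilon)^{O(1/\epsilon)}$ if $K=\mathbb R^d$;
- in time $(N/\epsilon)^{O(1/\epsilon^3)}$ if $K=\{x:\|x\|\le R\}$.

The proofs are in Appendices B and C.

**Corollary 5.** Fix a small $\gamma_c>0$ and $0<\epsilon_2\le\sqrt{2\gamma_c}/10$. Consider balanced instances on which some $x^*$ satisfies (P). A $(\tau_c/2)$-Copyright-Protected parameter can be found in time $N^{O(1/\sqrt{\gamma_c})}$. Under Gap-ETH, this task requires time $N^{\Omega(1/\sqrt{\gamma_c})}$.

*Proof.* With $s=\sqrt{2\gamma_c}$, we have $n_0\tau_c/2=(s-\epsilon_2)/2\ge0.45s$. Apply Theorem 4 with $\epsilon=0.45s$, and Part 1 of Theorem 3 with $\eta=\epsilon_2$. ∎

### 5.2 Exact Thresholds

For balanced instances, the absolute-error gap is

$$\Gamma_{\rm abs}(x)=\|(f(x)-b)_C\|_1-\|(f(x)-b)_O\|_1 .$$

**Theorem 6 (Absolute error).** The untrained parameter $x=0$ has regret at most $2$ for $\Gamma_{\rm abs}$. For every fixed $\epsilon>0$, regret $2-\epsilon$ is not achievable in polynomial time unless P = NP.

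**Theorem 7 (Linear constraints).** Consider balanced instances in which $K$ is a polytope containing $0$, given by rational inequalities. For every fixed $\epsilon>0$, regret $1/4+\epsilon+3/n$ is achievable in polynomial time. Regret $1/4-\epsilon$ is not, unless P = NP.

The proofs are in Appendices B and D.

### 5.3 The Limit of Convex Training

**Theorem 8.** The following hold for balanced instances.

- **Part 1.** The parameter $x=0$ has regret at most $1+3/n$.
- **Part 2.** For $A=I_n$, every continuous map $b\mapsto x(b)$ on the simplex has regret at least $1-4/n$ at some $b$.
- **Part 3.** Let $\gamma\in(0,1)$ and $W=\mathrm{diag}(w)$, with $w_i^2\ge8+200\gamma_c\gamma^{-3}$ for all $i$. Every stationary point $x$ of $L$ with $\ell_1(x)\ge\gamma$ satisfies $\|f(x)-f(0)\|\le n^{-2}$.

Part 2 covers every objective that is continuous in $(b,x)$ and strongly convex in $x$. The objective $L$ has a pole, so Part 3 treats it separately, in the regime of the convexity argument of [CSY23]. In that regime, training changes $\Gamma$ by at most $4/n^2$. The proof is in Appendix E.

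## 6 Conclusion

For squared error and unconstrained parameters, the protection guarantee of [CSY23] can be raised to within any ε of the optimum. Under Gap-ETH, the running time this requires has exponent $\Theta(1/\epsilon)$. Linear constraints and absolute error each impose an exact constant loss.

We have not determined the exponent for the Euclidean ball. It lies between $\Omega(1/\epsilon)$ and $O(1/\epsilon^3)$. Our hardness results are worst-case statements, and they use norms that grow with $n$.

# Appendix

**Road map.** Appendix A collects tools. Appendix B analyzes the hard instance, and Appendix C gives the approximation scheme. Appendix D treats polytopes, and Appendix E treats convex training.

## A Preliminary

For $u\in\mathbb R^n$, write $\Gamma[u]$ for the gap with $u$ in place of $f(x)$.

**Fact 9.**

- **Part 1.** For $u,u'\ge0$, we have $|\Gamma[u]-\Gamma[u']|\le(\|u\|_1+\|u'\|_1+2)\|u-u'\|_\infty$. The same bound holds for each of the two losses.
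- **Part 2.** For $y,\theta\in(0,1]$, we have $0\le y^\theta-y\le(1-\theta)/(e\theta)$.

*Proof.* Part 1 follows by factoring the differences of squares. For Part 2, use $y^\theta(1-y^{1-\theta})\le(1-\theta)y^\theta\ln(1/y)$ and $y^\theta\ln(1/y)\le1/(e\theta)$. ∎

Gap-ETH asserts that there are $c_1,c_2>0$ with the following property. Among 3-CNF formulas with $k$ variables and $O(k)$ clauses, no $O(2^{c_1k})$-time algorithm separates the satisfiable ones from those in which every assignment violates a $c_2$ fraction of the clauses.

**Fact 10 (Independent Set).** Let $G$ have $\nu$ vertices.

- **Part 1** [CCK+17]. Under Gap-ETH there are $c_0,r_0>0$ such that, for all fixed integers $q\ge r\ge r_0$, no $O(\nu^{c_0r})$-time algorithm distinguishes $\alpha(G)\ge q$ from $\alpha(G)<r$.
- **Part 2** [Zuc07]. For each $\eta\in(0,1/2)$, it is NP-hard to distinguish $\alpha(G)\ge\nu^{1-\eta}$ from $\alpha(G)\le\nu^\eta$.

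**Fact 11 (Convex programming).**

- **Part 1** [Sch86]. A nonempty rational polyhedron contains a point of polynomial bit length. A linear function bounded above on it is maximized on a minimal face. That face is the affine subspace defined by its tight constraints.
- **Part 2** [KTK79]. The minimum-norm point of a rational polyhedron can be computed exactly in polynomial time.
- **Part 3** [GLS88]. An efficiently evaluable convex function with Lipschitz constant $2^{\rm poly}$ can be minimized over a rational ball or polytope, to accuracy $2^{-\rm poly}$, in polynomial time.

By Part 2 and binary search, we can maximize a linear function over the intersection of a polyhedron with $\{\|x\|\le R\}$. The accuracy is $2^{-\rm poly}$, and the output is exactly feasible.

## B Analysis of the Hard Instance

### B.1 Completeness and Soundness

**Lemma 12.** For $A=A(G,a)$, let $y$ be the probability of each anchor row, and let $f_v$ be the probability of vertex row $v$.

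- **Part 1.** For every independent set $I$, there is $x^*$ such that $f(x^*)$ is within $O(1/Q)$, in $\|\cdot\|_1$, of the uniform distribution on the anchors and the vertex rows of $I$. Moreover, $\|A\|,\|x^*\|\le n$.
- **Part 2.** If $\alpha(G)\le r$, then every $x$ satisfies
$$\sum_vf_v\le ry+\nu^{-2},\qquad \sum_vf_v^2\le ry^2+3\nu^{-2}.$$

**Proof of Part 1.** Take $t=Q$ and $w=-Q$. Take $z_v=-1/Q$ on $I$ and $z_v=-2Q$ elsewhere.

Every edge has an endpoint outside $I$. So all logits, except those of the anchors and the vertex rows of $I$, are at most $-Q$. Since $n=O(Q^2)$, the first claim follows. Also $\|x^*\|=O(Q\sqrt\nu)\le n$, and $\|A\|\le Q^2+\sqrt{3n}\le n$.

**Proof of Part 2.** The background rows have equal probabilities, so each has probability at most $Q^{-2}$. For an edge $uv$, the identity $z_u+z_v=(z_u+z_v+t)-t$ gives

$$f_uf_v=f_{{\rm edge}(uv)}\,f_{\rm background}\le Q^{-2}.$$

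Hence $\{v:f_v>1/Q\}$ is independent, and it has at most $r$ elements.

Next, $f_v^{Q^2}=f_{{\rm guard}(v)}\,y^{Q^2-1}\le y^{Q^2-1}$. Part 2 of Fact 9 now gives $f_v\le y^{1-Q^{-2}}\le y+1/Q$.

So at most $r$ vertices have $1/Q<f_v\le y+1/Q$, and the rest have $f_v\le1/Q$. Summing and using $\nu/Q=\nu^{-2}$ proves both bounds. ∎

### B.2 Proof of Theorem 3

Let $r=\lfloor1/(18s)\rfloor$, so that $18s\le1/r\le19s$ for small $s$. We reduce from distinguishing $\alpha(G)\ge4r$ from $\alpha(G)\le r$. In the first case, take $x^*$ from Lemma 12 with $|I|=4r$.

In both parts, the background targets are at most $Q^{-2}$. So the background contributes at most $Q^{-2}$ to $\ell_1$.

**Proof of Part 1.** Let $a=4r$. Let $b=f(x_0)$, where $x_0$ has $t=\ln(Q^2/a)$ and $w=z_v=-Q\ln2$. This target is rational, with polynomial bit length.

Up to a total error of $2^{-\Omega(Q)}$, it puts $1/(8r)$ on each anchor and spreads the other half of its mass evenly over the background. This error changes the losses by $2^{-\Omega(Q)}$.

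If $\alpha(G)\ge4r$, then for large $\nu$,

$$\ell_1(x^*)\ge\frac{4r}{(8r)^2}-O(1/Q)\ge s,\qquad \ell_2(x^*)=O(1/Q)\le\eta .$$

If $\alpha(G)\le r$, then every $x$ satisfies

$$\Gamma(x)\le ry^2-4r\Big(y-\frac1{8r}\Big)^2+O(\nu^{-2})\le\frac1{48r}+O(\nu^{-2})\le0.4s .$$

The first step uses Lemma 12 and keeps only the anchors in $\ell_2$. The second maximizes over $y$. The third uses $19/48<0.4$.

**Proof of Part 2.** Let $a=r$. Put target mass $1/(4r)$ on one padding row, and spread the rest evenly over the background.

If $\alpha(G)\ge4r$, then

$$\Gamma(x^*)\ge\frac{4r-r}{(5r)^2}-\frac1{16r^2}-O(1/Q)\ge\frac{23}{400r}-O(1/Q)\ge s .$$

Each padding row always has probability at most $2Q^{-2}$. So if $\alpha(G)\le r$, every $x$ satisfies

$$\Gamma(x)\le ry^2-ry^2-\frac1{16r^2}+O(\nu^{-2})<0 .$$

In both parts $N\le\nu^{O(1)}$, with an absolute exponent. Part 1 of Fact 10 therefore gives the time bound.

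The estimates for Part 2 remain valid for $r=\lfloor\nu^{1/4}\rfloor$ and $s=1/(18r)$. Part 2 of Fact 10 then gives NP-hardness. ∎

### B.3 Proof of Theorem 6

The upper bound follows from $\Gamma_{\rm abs}(x)-\Gamma_{\rm abs}(0)\le\|f(x)-f(0)\|_1\le2$.

For the lower bound, take $a=\lceil\sqrt\nu\rceil$ and let $b$ be uniform on the background. Let $M_V,M_B,M_O$ be the total probabilities of the vertex, background and public rows. No background probability exceeds its target, so

$$\Gamma_{\rm abs}=M_V+(1-M_B)-M_O=2M_V .$$

If $\alpha(G)\ge\nu^{3/4}$, Lemma 12 gives a point with $M_V=1-o(1)$. If $\alpha(G)\le\nu^{1/4}$, Lemma 12 and $y\le1/a$ give $M_V=o(1)$ everywhere. An algorithm with regret $2-\epsilon$ would distinguish these cases, which is NP-hard by Fact 10. ∎

## C The Approximation Scheme

Let $m=\max\{100,\lceil62/\epsilon\rceil\}$ and $\delta=1/m$. We compute a list of points in $K$ with the following property:

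$$\text{for every }x^*\in K,\text{ some listed }x\text{ has }\|f(x)-f(x^*)\|_\infty\le15\delta. \tag{1}$$

We evaluate $\Gamma$ on the list to accuracy δ and return the best point. By Fact 9, its regret is at most $62\delta\le\epsilon$. For the analysis, fix $x^*\in K$ and put $p=f(x^*)$.

### C.1 Guessing the Large Entries

Guess an index $j_0$ maximizing $p_j$, and guess $\beta=\delta\lfloor(\ln p_{j_0})/\delta\rfloor$. Define the affine functions

$$z_j(x)=\langle A_j-A_{j_0},x\rangle+\beta .$$

Then $\ln p_j-\delta<z_j(x^*)\le\ln p_j$.

Let $D=\lceil\ln m\rceil$, so that $\delta/3<e^{-D}\le\delta$. Fewer than $3m$ rows have $z_j(x^*)>-D$. Guess these rows. For each, guess an interval $I_j\subseteq[-D,0]$ of length δ, with endpoints in $\delta\mathbb Z$, that contains $z_j(x^*)$. For all other rows, put $I_j=(-\infty,-D]$.

There are $(nm)^{O(m)}$ guesses. We try them all, discard any run that fails, and analyze the correct one. For that guess,

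$$|e^\zeta-p_j|\le2\delta\quad\text{for all }\zeta\in I_j. \tag{2}$$

Let $P=\{x:z_j(x)\in I_j\text{ for all }j\}$. This polyhedron contains $x^*$, and every $z_j$ is nonpositive on it.

### C.2 A Point with Small Mass

**Lemma 13.** Let $K$ be $\mathbb R^d$, a ball or a polytope. In time $\mathrm{poly}(N,m)$ we can find $x^-\in K$ with

$$\sum_je^{z_j(x^-)}\le e^{3\delta},\qquad \max_j|e^{z_j(x^-)}-p_j|\le6\delta .$$

*Proof.* The function

$$\Psi(x)=\max\Big\{\ln\sum_je^{z_j(x)},\ \max_j\mathrm{dist}(z_j(x),I_j)\Big\}$$

is convex, and $\Psi(x^*)=0$. By (2) and $e^{3\delta}-1\le4\delta$, any point with $\Psi\le3\delta$ suffices. For bounded $K$, Fact 11 finds one.

For $K=\mathbb R^d$, round $\max\{z_j(x^*),-\ln(nm)\}$ up to $u_j\in\delta\mathbb Z$. The polyhedron $\{x\in P:z_j(x)\le u_j\ \forall j\}$ is nonempty and has a description of polynomial size. So it contains a point of norm at most $2^{\mathrm{poly}(N,m)}$.

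At that point $\sum_je^{z_j}\le e^\delta(1+\delta)$, so $\Psi\le2\delta$. It is therefore enough to minimize Ψ to accuracy δ over a ball of that radius. ∎

### C.3 A Point with Large Mass

Put $\theta=1/(1+6\delta)$. Call $x\in P\cap K$ *full* if

$$\sum_je^{\theta z_j(x)}\ge e^{-7\delta}.$$

Row $j$ is *tight* at $x$ if $z_j(x)$ is an endpoint of $I_j$. A *flat* is an affine subspace obtained by fixing each row in a set $T$, with $|T|\le3m$, at one of its endpoints. There are $n^{O(m)}$ flats.

The following quantities appear only in the analysis:

$$F(x)=\sum_jp_jz_j(x),\qquad H=-\sum_jp_j\ln p_j,\qquad h=H+1 .$$

Note that $F(x^*)\ge-H-\delta\ge-h$.

**Lemma 14.** A point $x\in P\cap K$ is full if it has $3m$ tight rows, or if $F(x)\ge F(x^*)-6\delta h$.

*Proof.* Each tight row contributes at least $e^{-D}>\delta/3$, which settles the first case. In the second case, $F(x)\ge-(1+6\delta)H-7\delta$. By Jensen's inequality,

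$$\sum_je^{\theta z_j(x)}=\sum_jp_je^{\theta z_j(x)-\ln p_j}\ge e^{\theta F(x)+H}\ge e^{-7\delta}.\qquad∎$$

**Lemma 15.** For $K=\mathbb R^d$, a list containing a full point can be computed in time $(Nm)^{O(m)}$.

*Proof.* List one point of $P\cap S$ for each flat $S$ that meets $P$. If some point of $P$ has $3m$ tight rows, then so does a listed point.

Otherwise, every minimal face of $P$ is a flat. Since $F\le0$ on $P$, one of these faces consists of maximizers of $F$. Its listed point has $F\ge F(x^*)$. In either case Lemma 14 applies. ∎

**Lemma 16.** For $K=\{\|x\|\le R\}$, a list containing a full point can be computed in time $(Nm)^{O(m^3)}$.

*Proof.* **The list.** Let $\Lambda=\mathrm{poly}(N,m)$ be sufficiently large. For each flat $S$ that meets $P\cap K$, list the minimum-norm point of $P\cap S$.

Let $\Pi$ be the orthogonal projection onto the direction space $U$ of $S$. Form every sum of at most $128m^3$ vectors $\pm2^i\,\Pi(A_j-A_{j_0})$, with $j\in[n]$ and integer $|i|\le\Lambda$. For each sum, list a point of $P\cap S\cap K$ that maximizes the inner product with it, to accuracy $2^{-\mathrm{poly}(N,m)}$.

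**Step 1: choosing a flat.** Write $v(S)=\max_{P\cap S\cap K}F$. Start with $T=\emptyset$ and $S=\mathbb R^d$. While $|T|<3m$, fix one more row at an endpoint whenever this lowers $v$ by at most $\delta^2h$.

If $|T|$ reaches $3m$, a listed point is full by Lemma 14. Otherwise the process stops at a flat $S$ with

$$v(S)\ge F(x^*)-3\delta h .$$

It now suffices to find a listed point with $F\ge v(S)-3\delta h$.

Consider the convex set

$$\mathrm{Cap}=\{x\in S\cap K:F(x)\ge v(S)-\delta^2h\}.$$

It meets $P$, and we claim that it lies inside $P$. If not, some segment in Cap leaves $P$. The rows in $T$ are constant on $S$, so a row outside $T$ is tight at the exit point. The process could then have continued, a contradiction. In particular, $v(S)=\max_{S\cap K}F$.

**Step 2: bounding the rows.** Write $S\cap K=\{o+\rho u:u\in U,\ \|u\|\le1\}$, and put

$$g_j=\rho\,\Pi(A_j-A_{j_0}),\qquad\mu=\sum_jp_jg_j,\qquad\lambda=\|\mu\| .$$

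If $\lambda\le\delta h$, then $F$ varies by at most $2\delta h$ on $S\cap K$, and the minimum-norm point suffices.

Otherwise put $\xi=\mu/\lambda$ and $\phi=\sqrt{\delta h/\lambda}<1$. Then

$$F(o+\rho u)=v(S)-\lambda(1-\langle\xi,u\rangle), \tag{3}$$

and $o+\rho\xi\in P$. A superscript ⊥ denotes the component orthogonal to ξ.

Consider the vectors $u=(1-\delta\phi^2)\xi+w$ with $w\in U$, $w\perp\xi$ and $\|w\|\le\sqrt\delta\,\phi$. They have norm at most $1$. By (3), the points $o+\rho u$ form a disc inside Cap, so every $z_j$ is nonpositive on this disc. If $x'$ is its center, it follows that

$$\sqrt\delta\,\phi\,\|g_j^\perp\|\le-z_j(x').$$

Average over $p$ and use $-F(x')=-v(S)+\delta^2h\le2h$. This gives

$$\sum_jp_j\|g_j^\perp\|\le\frac{2h}{\sqrt\delta\,\phi}=2m^{3/2}\lambda\phi. \tag{4}$$

**Step 3: an enumerated direction is within angle φ of ξ.** If some $g_j\ne0$ has $\|g_j^\perp\|\le\phi|\langle g_j,\xi\rangle|$, then one of $\pm g_j$ works. Otherwise, define a Hilbert norm on $U$ by

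$$\|w\|_\phi^2=\|w^\perp\|^2+\phi^2\langle w,\xi\rangle^2 .$$

In this case $\|g_j\|_\phi\le\sqrt2\|g_j^\perp\|$ for all $j$.

For each $g_j\ne0$, choose a power of two $c_j$ with $1/2<c_j\|g_j\|_\phi\le1$. By (4),

$$Z:=\sum_{g_j\ne0}p_j/c_j\le4\sqrt2\,m^{3/2}\lambda\phi .$$

Draw $j$ with probability $p_j/(c_jZ)$. The vector $Zc_jg_j$ has mean μ, and its $\|\cdot\|_\phi$-norm is at most $Z$. So the average $\hat\mu$ of $128m^3$ independent draws satisfies

$$\mathbb E\|\hat\mu-\mu\|_\phi^2\le\frac{Z^2}{128m^3}\le\frac{\lambda^2\phi^2}4 .$$

Some outcome therefore has $\|\hat\mu^\perp\|\le\lambda\phi/2$ and $\langle\hat\mu,\xi\rangle\ge\lambda/2$. Its angle with ξ is at most φ.

The numbers $\rho^2$ and $\|g_j\|^2$ are rationals of polynomial bit length. Also $\phi^2\ge\delta/\max_j\|g_j\|$, and $\phi\|g_j\|\le\|g_j\|_\phi\le\|g_j\|$. Hence $|\log_2c_j|\le\Lambda$, and a positive multiple of $\hat\mu$ is enumerated.

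**Step 4: its maximizer is full.** Let $\hat\xi$ be the unit direction from Step 3. Then $\|\hat\xi-\xi\|\le\phi$ and $\langle\hat\xi,\xi\rangle\ge1-\phi^2/2$.

The point $o+\rho\xi$ is feasible. Also φ, ρ and the norm of the enumerated vector are all at least $2^{-\mathrm{poly}(N,m)}$. With the accuracy chosen accordingly, the listed maximizer $o+\rho u$ has $\langle\hat\xi,u\rangle\ge1-\phi^2$. Therefore

$$\begin{aligned}1-\langle\xi,u\rangle&=\tfrac12\|\xi-u\|^2+\tfrac12(1-\|u\|^2)\\&\le\|\xi-\hat\xi\|^2+\|\hat\xi-u\|^2+1-\|u\|^2\\&=\|\xi-\hat\xi\|^2+2(1-\langle\hat\xi,u\rangle)\ \le\ 3\phi^2 .\end{aligned}$$

By (3), this point has $F\ge v(S)-3\delta h$, as required. ∎

### C.4 Proof of Theorem 4

Take $x^-$ from Lemma 13. We run the following step for every point $x^+$ in the list of Lemma 15 or Lemma 16, and analyze it when $x^+$ is full.

For $\sigma\in[0,1]$, put

$$x_\sigma=(1-\sigma)x^-+\sigma\theta x^+\in K,\qquad \zeta(\sigma)=(1-\sigma)z(x^-)+\sigma\theta z(x^+).$$

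The softmax of $\zeta(\sigma)$ is $f(x_\sigma)$.

We have $|e^{\zeta_j(\sigma)}-p_j|\le6\delta$ at $\sigma=0$ by Lemma 13. The same bound holds at $\sigma=1$ by (2) and Part 2 of Fact 9. Each $\zeta_j$ is monotone, so the bound holds for all σ.

Let $\psi(\sigma)=\ln\sum_je^{\zeta_j(\sigma)}$. Then $\psi(0)\le3\delta$ and $\psi(1)\ge-7\delta$, and ψ is $2^{\mathrm{poly}(N,m)}$-Lipschitz. Bisect $[0,1]$, preserving these two inequalities at the endpoints. In polynomial time this finds σ with $|\psi(\sigma)|\le8\delta$. For this σ,

$$|f_j(x_\sigma)-e^{\zeta_j(\sigma)}|=f_j(x_\sigma)\,|1-e^{\psi(\sigma)}|\le9\delta .$$

So the points $x_\sigma$ form a list satisfying (1). Multiplying the cost by the number of guesses gives the stated running times. ∎

## D Linear Constraints: Proof of Theorem 7

### D.1 Upper Bound

Let $x^*$ be optimal on $K$. For the correct guess, take $x^-$ from Lemma 13. Put

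$$M=\sum_je^{z_j(x^-)}\le1+4\delta,\qquad g(\sigma)=\Gamma[\sigma f(x^-)].$$

By Lemma 13 and Fact 9, $g(\min\{M,1\})\ge\Gamma(x^*)-O(\delta)$.

The function $g$ is quadratic, with $g''\ge-2$. So for $\sigma\in[0,1]$,

$$g(\sigma)\le(1-\sigma)g(0)+\sigma g(1)+\sigma(1-\sigma)\le\max\{g(0),g(1)\}+\tfrac14 .$$

Here $g(1)=\Gamma(x^-)$, and $g(0)\le\Gamma(0)+3/n$ by Fact 9. Return the best of $0$ and the points $x^-$ over all guesses, with δ a small multiple of ε.

### D.2 Lower Bound

Fix a large integer $k$, and use Part 2 of Fact 10 with $\eta=k^{-2}$. Let $B=\lfloor\frac12\ln\nu\rfloor$. Define $K$ by

$$0\le t\le1,\qquad-\nu t\le z_v\le-Bt\quad(v\in V),\qquad z_u+z_v\le-\nu t\quad(uv\in E).$$

The rows are as follows.

- Public: one row with logit $0$ and target $1/2$, and $\nu$ rows with logits $z_v$ and target $0$.
- Copyrighted: one row with logit $-kt$ and target $1/2$, and $\nu$ rows with logit $-\nu t$ and target $0$.

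Let $y$ and $y'=e^{-kt}y$ be the probabilities of the two rows with target $1/2$. The $\nu$ identical rows contribute at most $1/\nu$ to $\ell_1$, so

$$\Gamma=(y-y')(1-y-y')-\sum_vf_v^2+O(1/\nu).$$

Suppose $\alpha(G)\ge\nu^{1-\eta}$. Set $t=1$. Set $z_v=-B$ on an independent set of size $\lfloor e^B\rfloor$, and $z_v=-\nu$ elsewhere. This point lies in $K$ and has

$$\Gamma=\frac{1-e^{-k}}{(2+e^{-k})^2}+o(1).$$

Now suppose $\alpha(G)\le\nu^\eta$, and take any point of $K$. If $t\le3\eta$, then $y-y'\le kt\le3/k$. If $t>3\eta$, we use that $\{v:z_v>-\nu t/2\}$ is independent. The softmax denominator is at least $1$, so

$$1-y-y'\le\nu^\eta e^{-3\eta B}+2\nu e^{-3\eta\nu/2}=o(1).$$

Hence $\Gamma\le3/k+o(1)$ on $K$. For large $k$, the two cases differ by more than $1/4-\epsilon$. ∎

## E Convex Training: Proof of Theorem 8

**Proof of Part 1.** A probability vector $p$ has $\|p_C\|+\|p_O\|\le1$. Since $b\ge0$ and $\|b\|\le1$,

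$$\Gamma[p]-\Gamma[0]\le\|p_C\|^2-\|p_O\|^2+2\|p_O\|=1+\|p_C\|^2-(1-\|p_O\|)^2\le1 .$$

By Fact 9, $|\Gamma[0]-\Gamma[f(0)]|\le3/n$.

**Proof of Part 2.** Consider the simplex of targets supported on $C$, and the map

$$b_C\mapsto f(x(b))_C+\frac{\|f(x(b))_O\|_1}{n_1}\mathbf 1_{n_1}.$$

It is continuous and sends this simplex to itself. By Brouwer's theorem it has a fixed point $b$. At that target, $\Gamma(x(b))\le\ell_1(x(b))\le1/n_1$.

Choose $j\in C$ with $b_j\le1/n_1$. Since $A=I_n$, the output can approach the basis vector $e_j$. So

$$\sup\Gamma\ge\|e_j-b\|^2=1-2b_j+\|b\|^2\ge1-1/n_1 .$$

The regret is at least $1-2/n_1=1-4/n$.

**Proof of Part 3.** Put $z=Ax$, $c=f(x)-b$ and $J=\mathrm{diag}(f(x))-f(x)f(x)^\top$. Let $u=c-2\gamma_c\ell_1(x)^{-2}c_C$, where $c_C$ is padded with zeros. Then

$$\nabla L(x)=A^\top(Ju+W^2z),\qquad\|u\|\le\sqrt2+2\gamma_c\gamma^{-3/2}\le\tfrac14\min_iw_i^2 .$$

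From $\langle x,\nabla L(x)\rangle=0$ we get $\|z\|\le\|J\|/4$. Since $0\preceq J\preceq\mathrm{diag}(f(x))$, this gives $\|z\|\le1/4$.

On the segment from $0$ to $z$, every softmax entry is therefore at most $\sqrt e/n$. So the softmax Jacobian has norm at most $\sqrt e/n$ there. It follows that $\|z\|\le\sqrt e/(4n)$, and then

$$\|f(x)-f(0)\|\le\frac e{4n^2}\le n^{-2}.\qquad∎$$
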